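# Reward-Free Exploration Characterizes the Learning of Truthful Dynamic Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic mechanism allocates resources over time among agents whose rewards are private. When the environment is an unknown Markov decision process (MDP), the mechanism has to be learned. We ask which model classes admit a learned mechanism that is approximately efficient, and approximately truthful whatever the other agents do. For arbitrary transition classes and convex reward classes, the answer is governed by reward-free exploration. A reward-free explorer and an ordinary reinforcement learning (RL) algorithm combine into a mechanism that recovers the dynamic Vickrey–Clarke–Groves (VCG) outcome. Conversely, every efficient and truthful mechanism for two markets from the class, each with an outside option, contains a reward-free explorer. This holds for randomized mechanisms with private communication and arbitrary payments. The two directions match up to a polynomial for classes of polynomial metric entropy, and up to logarithmic factors for bandits. As a consequence, truthfulness can make learning exponentially harder. Concave rewards on $[0,1]^d$ can be learned with regret $\tilde O(\mathrm{poly}(d)\sqrt T)$, yet every mechanism has linear regret or a linear gain from lying whenever $T\le 2^{d/2}$.

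## 1 Introduction

Dynamic mechanism design usually assumes that the designer knows how the environment evolves and that the agents know their values. Qiu et al. (2022) remove both assumptions. In their model, a seller controls an unknown episodic MDP, and the agents report rewards as they experience them. For linear MDPs they learn the VCG mechanism with regret $\tilde O(T^{2/3})$. The distinctive step of their algorithm is a long phase of reward-free exploration, in which the seller's actions ignore all reports.

They motivate this step by the fictitious policies that enter the VCG prices. However, each fictitious policy could also be learned by a separate run of an ordinary RL algorithm. So their argument leaves open whether reward-free exploration is needed. For linear MDPs little depends on the answer, because reward-free RL is about as easy as ordinary RL. For other classes the answer decides what can be learned, because efficient algorithms often rely on rewards to guide their search.

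We show that reward-free exploration is needed, and that the reason is incentives. The seller can keep reports secret, but the agents see its experiments. If the experiments respond to one agent's reports, another agent can observe the response and adjust her remaining reports to reward a lie. No payment rule prevents this.

We make three contributions. First, we build a mechanism for general function approximation from any reward-free explorer and any RL algorithm. It is robust to adaptive reports that need not fit the model. Second, and mainly, we prove a converse that extracts a reward-free explorer from any efficient and truthful mechanism. Together these results characterize the complexity of learning a truthful mechanism. Third, we show that truthfulness costs only polynomially for symmetric reward classes, and exponentially for concave rewards.

### 1.1 Related Works

Kandasamy et al. (2023) introduce the learning of VCG mechanisms from bandit feedback. Qiu et al. (2022) treat linear MDPs, Leon and Etesami (2025) treat ergodic tabular MDPs, and Lyu et al. (2022) treat offline data. The $\Omega(T^{2/3})$ lower bounds in the first two papers concern accurate VCG prices under truthful reports. They make no use of incentives.

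For pay-per-click auctions, Babaioff et al. (2014) show that deterministic truthful mechanisms separate exploration from exploitation; see also Devanur and Kakade (2009). Randomization removes that obstacle (Babaioff et al., 2015), but it does not remove ours. Chen et al. (2026) prove a trade-off between regret and incentives within a class of mechanisms whose payment estimates are frozen after bid-independent exploration.

The closest antecedents of our converse are in communication complexity. Rubinstein et al. (2021) and Dobzinski et al. (2022) separate dominant-strategy from ex post implementation exponentially; see also Qiu (2026). The idea of an opponent who conditions on earlier messages comes from this line of work. Rubinstein et al. also run two instances side by side, and Dobzinski et al. turn dominant-strategy auctions into simultaneous protocols. Those two papers concern exact dominance with public messages. We allow private messages, randomization and additive errors, and our opponent must stay statistically close to a truthful agent.

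Reward-free RL is due to Jin et al. (2020a). The variant used here, in which rewards are logged during exploration and read afterwards, is also called task-agnostic (Zhang et al., 2020). Wagenmaker et al. (2022) show that reward-free RL is no harder than ordinary RL in linear MDPs. Our upper bounds use multiplicative weights for games (Freund and Schapire, 1999), tests between convex sets (Donoho and Liu, 1991), and the argument of Bakhvalov (1971) that adaptivity does not help on symmetric convex classes.

## 2 Problem Setup

An episode has $H$ steps and starts from a fixed state. The transition kernel $P$ belongs to a known class $\mathcal P$. Participant $0$ is the seller, and participants $1,\dots,n$ are the agents. Participant $i$ has a mean reward $r_i=(r_{i,h})_{h\le H}$ with values in $[0,1]$, taken from a known class $\mathcal R$. **Throughout, $\mathcal R$ is convex and contains the constants $0$ and $1$.** We write $\mathcal C=(\mathcal P,\mathcal R)$. State and action spaces are finite unless stated otherwise.

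For a trajectory $\xi$, let $r(\xi)=\sum_h r_h(x_h,a_h)$. Let $V^\pi(r)=\mathbb E_\pi\, r(\xi)$ and $V^*(r)=\max_\pi V^\pi(r)$, where policies may be randomized and history dependent. These values depend on $P$. Put $R=\sum_{i=0}^n r_i$ and $R^{-i}=R-r_i$. The letters $c$ and $C$ denote positive absolute constants.

**Mechanisms.** The interaction lasts $T$ episodes, with trajectories $\xi_1,\dots,\xi_T$. At each step the seller chooses an action as a randomized function of all it has seen. States and actions are public. Each participant then privately receives a fresh reward in $[0,1]$. Its law depends only on $(i,h,x,a)$ and has mean $r_{i,h}(x,a)$, and it is independent of everything else.

Each participant sends a report in $[0,1]$ over a private channel, and participant $0$ always reports truthfully. At the end, agent $i$ pays $p_i$, which may be any integrable function of the seller's history. Her utility is $U_{iT}=\sum_t r_i(\xi_t)-p_i$.

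A *strategy* is any randomized rule that maps an agent's observations to reports. It may depend on the instance. The truthful strategy reports the realized rewards.

**Desiderata.** The Markov VCG mechanism gives agent $i$ the utility $u_{i*}=V^*(R)-V^*(R^{-i})$ per episode. The welfare, agent and seller regrets are
$$
\mathrm{Reg}^W_T=TV^*(R)-\sum_tR(\xi_t),\qquad \mathrm{Reg}_{iT}=Tu_{i*}-U_{iT},\qquad \mathrm{Reg}_{0T}=\mathrm{Reg}^W_T-\sum_{i\ge1}\mathrm{Reg}_{iT}.
$$
Each of the following properties is required on every instance.

1. A mechanism is *$\delta$-truthful* if, for all strategies of the others, no agent gains more than $\delta$ in expected utility by deviating from the truthful strategy.
2. It is *$\delta$-individually rational* if a truthful agent has $\mathbb EU_{iT}\ge-\delta$ for all strategies of the others.
3. It is *$\delta$-efficient* if $\mathbb E\,\mathrm{Reg}^W_T\le\delta$ when all agents are truthful.

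This notion of truthfulness is that of Kandasamy et al. (2023). Qiu et al. (2022) analyze the special case in which each agent reports according to one fixed reward function.

**Reward-Free Exploration.** An *explorer* is a randomized algorithm that chooses actions from past states and actions alone. Let $D$ be the list of triples $(h,x,a)$ that it visits, and put $\|f\|_D^2=\sum_{(h,x,a)\in D}f_h(x,a)^2$. The explorer *detects* a pair $r,r'$ if $\|r-r'\|_D\ge1$. This is the usual threshold at which noisy rewards logged along $D$ begin to distinguish $r$ from $r'$. We use two complexity measures, neither of which involves incentives.

- $K^*(\epsilon)$ is the least $K\ge1$ for which one $K$-episode explorer has the following property. Under every $P\in\mathcal P$, it detects each pair $r,r'\in\mathcal R$ with $|V^*(r)-V^*(r')|>\epsilon$ with probability at least $1/4$.
- $N^*(\epsilon)$ is the least $N\ge1$ for which an algorithm that is told $r\in\mathcal R$, but not $P$, always has expected regret at most $\epsilon N$ over $N$ episodes.

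Comparing two constant rewards shows that $K^*(\epsilon)\ge H/\epsilon^2$ for $\epsilon<H$.

**Outside Options and Two Markets.** The class has an *outside option* if the following conditions hold. A first action $\bot$ sends the process, under every $P$, along a fixed path that no other first action can reach. Every $r\in\mathcal R$ is constant on this path. Resetting that constant to any value in $[0,1]$ keeps $r$ in $\mathcal R$. For example, the seller may leave the resource idle, while the agents fall back on alternatives of unknown value.

In the *two-market class* $\mathcal C^2$, an episode consists of an episode in market A followed by an episode in market B. Each market is an arbitrary instance of $\mathcal C$. If $\mathcal C$ consists of tabular or linear MDPs, so does $\mathcal C^2$, with twice the horizon and dimension.

## 3 Algorithm

### 3.1 Algorithmic Framework

We keep the explore-then-commit structure of Qiu et al. (2022). Since we assume only that exploration determines *optimal* values, the values of individual policies may remain uncertain. Planning for a point estimate is therefore unsafe, and we plan for a whole confidence set at once.

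Fix $\epsilon\in(0,H/64]$ and an explorer attaining $K=K^*(\epsilon)$. Let $N$ be the least multiple of $N^*(\epsilon)$ that is at least $H^2/\epsilon^2$. By repetition there is an $N$-episode *learner* for known rewards with regret at most $\epsilon N$. Let $\mathcal N\subset\mathcal R$ be a smallest $\eta$-net of $\mathcal R$ in the sup norm, and set
$$
\eta=\min\Big\{\frac{\epsilon}{H},\frac1{30\sqrt{KH}}\Big\},\qquad \Lambda=\log\frac{2(n+1)|\mathcal N|H}{\epsilon},\qquad m=\lceil450\Lambda\rceil,\qquad \rho=\frac{\sqrt m}{30}.
$$

### 3.2 Exploration Phase

Run the explorer $m$ times independently, and let $D$ be the combined data. For each participant $i$, let $\hat r_i\in\mathcal N$ be a least-squares fit to her reports. All later reports are ignored. Define
$$
\hat R^{-i}=\sum_{j\ne i}\hat r_j,\qquad \bar r=\frac1{n+1}\sum_{j=0}^n\hat r_j,\qquad \mathcal U=\{f\in\mathcal R:\|f-\bar r\|_D\le4\rho\}.
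$$
Every member of $\mathcal R$ is within $\eta\sqrt{mKH}\le\rho$ of its net point in $\|\cdot\|_D$. In particular, $\mathcal V=\mathcal U\cap\mathcal N$ is nonempty.

### 3.3 Exploitation Phase

1. **Pricing.** For each agent $i$, run the learner with the reward $\hat R^{-i}/(n+1)\in\mathcal R$. Let $F^{-i}$ be the average of $\hat R^{-i}(\xi)$ over this run.
2. **Planning.** Divide the remaining episodes into $M$ blocks of length $N$, and act arbitrarily in the fewer than $N$ episodes left over. In block $j$, run the learner with the reward $\bar f_j=\sum_{f\in\mathcal V}\lambda_j(f)f$. Here $\lambda_j$ is the probability vector
$$
\lambda_j(f)\propto\exp\Big(-\frac1{NH}\sum_{t\text{ in blocks }1,\dots,j-1}f(\xi_t)\Big).
$$
3. **Payments.** Let $I$ be the set of the $MN$ planning episodes. Charge agent $i$ the price $p_i=|I|F^{-i}-\sum_{t\in I}\hat R^{-i}(\xi_t)$.

## 4 Main Results

Throughout this section, $0<\epsilon\le H/64$. We begin with sufficiency, which needs no outside option.

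**Theorem 4.1.** Suppose that
$$
T\ge\frac{CH}{\epsilon}\Big[\Lambda K^*(\epsilon)+(\Lambda+n)\Big(N^*(\epsilon)+\frac{H^2}{\epsilon^2}\Big)\Big].
$$
Then the mechanism of Section 3 has the following properties.

1. It is $17(n+1)\epsilon T$-truthful, -individually rational and -efficient for $\mathcal C$.
2. Under truthful reports, $\mathbb E|\mathrm{Reg}_{iT}|\le Cn\epsilon T$ for every agent $i$, and $\mathbb E|\mathrm{Reg}_{0T}|\le Cn^2\epsilon T$.

Running one copy in each market gives a mechanism for $\mathcal C^2$ with all bounds doubled.

For bandits, the metric entropy $\Lambda$ can be replaced by a logarithm.

**Theorem 4.2.** Let $H=1$, with action set $\mathcal A$. If $T\ge C\epsilon^{-1}K^*(\epsilon)\log(n|\mathcal A|/\epsilon)$, some mechanism has all the properties in Theorem 4.1.

Our main result is the converse. It assumes nothing about prices, individual rationality or the seller's budget.

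**Theorem 4.3.** Let $\mathcal C$ have an outside option, and let $n\ge2$. Suppose that a mechanism for $\mathcal C^2$ is $\epsilon T$-truthful and $W$-efficient, where $0<W\le\epsilon T$. Then
$$
K^*\big(C\epsilon\log^2(H/\epsilon)\big)\le\lceil32W/H\rceil\qquad\text{and}\qquad N^*(\epsilon)\le T.
$$

The length of the extracted explorer is controlled by the mechanism's *regret*, which may be far smaller than its horizon. This is why the rates match. Let $T^*(\epsilon)$ be the least $T$ for which $\mathcal C^2$ has an $\epsilon T$-truthful and $\epsilon T$-efficient mechanism for two agents. The three theorems immediately give the following characterization.

**Corollary 4.4.** Let $\mathcal C$ have an outside option. Put $\epsilon_+=C\epsilon\log^2(H/\epsilon)$ and $\epsilon_-=\epsilon/102$, and evaluate $\Lambda$ at $\epsilon_-$. Then
$$
\max\Big\{\frac{H\,(K^*(\epsilon_+)-1)}{32\epsilon},\,N^*(\epsilon)\Big\}\le T^*(\epsilon)\le\frac{CH\Lambda}{\epsilon}\Big(K^*(\epsilon_-)+N^*(\epsilon_-)+\frac{H^2}{\epsilon^2}\Big).
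$$
For $H=1$, the upper bound improves to $C\epsilon^{-1}K^*(\epsilon_-)\log(|\mathcal A|/\epsilon)$.

Consider any family of such classes whose horizon and metric entropy are polynomial in the problem size and the inverse accuracy. A truthful two-market mechanism can be learned in polynomially many episodes **if and only if** both RL and reward-free exploration can be done in polynomially many episodes.

It remains to ask when reward-free exploration is a real restriction. For symmetric classes it is not.

**Proposition 4.5.** Suppose that $\frac12+\frac14(r-r')\in\mathcal R$ for all $r,r'\in\mathcal R$. Suppose also that an RL algorithm for unknown Bernoulli rewards has expected regret at most $\epsilon N$ on $\mathcal C$, for some $N\ge H^2/\epsilon^2$. Then $K^*(32\epsilon)\le N$ and $N^*(\epsilon)\le N$.

Linear MDPs satisfy the symmetry condition. The $\tilde O(\sqrt{d^3H^4N})$ regret bound of Jin et al. (2020b) therefore recovers the rate $\tilde O(\mathrm{poly}(n,d,H)\,T^{2/3})$, now against adaptive and nonlinear misreports. Classes defined by shape constraints behave very differently. Let $\mathcal R_d$ be the class of concave functions $[0,1]^d\to[0,1]$ that are $1$-Lipschitz in the sup norm.

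**Theorem 4.6.** Let $H=1$ and $n=2$.

1. Consider a single market with rewards in $\mathcal R_d$ and no outside option, where $d\ge4$ is even. If $T\le2^{d/2}$, no mechanism is both $cT$-truthful and $cT$-efficient.
2. Fix $d$, add an outside option to $\mathcal R_d$, and take two markets. The least $\delta$ for which a $\delta$-truthful and $\delta$-efficient mechanism exists is $\tilde\Theta(T^{(d+2)/(d+3)})$.

**Further Discussion.** Without incentives, $\mathcal R_d$ admits regret $\tilde O(\mathrm{poly}(d)\sqrt T)$ (Agarwal et al., 2013). Part 1 is thus an exponential separation between learning and truthful learning. The upper bound in part 2 uses only the Lipschitz condition, so concavity does not improve the exponent of a truthful mechanism.

The opponent in our lower bound changes her reported reward function at most once, between two members of $\mathcal R$. That one change is essential. Suppose the others report according to fixed members of $\mathcal R$, and each agent is paid the sum of their reports, as in the team mechanism of Athey and Segal (2013). Her expected utility then equals the welfare computed from her true reward and their reported ones. Her gain from lying is therefore at most the regret of the learning algorithm.

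## 5 Proof Sketch

**Upper Bounds.** Nothing that the agents see depends on any report until all the reports that matter have been sent. Hence agent $i$ cannot influence $\hat R^{-i}$ or $F^{-i}$. Exploration makes $V^*$ nearly constant on the convex set $\mathcal U$. By duality, one mixture of policies is nearly optimal for all of $\mathcal U$, and multiplicative weights finds it. If agent $i$ is truthful, her own normalized objective lies in $\mathcal U$.

**Lower Bound.** Suppose that the data in market B have not yet separated two rewards of agent 2 that call for different decisions. Agent 2 can then choose between them after seeing the transcript, and so choose the decision. If the transcript revealed anything about agent 1, she could make the decision move against agent 1's reported preference. This violates the monotonicity that truthfulness requires. So the transcript is nearly independent of agent 1's rewards until market B is resolved. The same holds with the roles exchanged. Whichever market is resolved first has therefore been explored without using its rewards.

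## 6 Conclusion

Reward-free exploration is both sufficient and necessary for learning truthful mechanisms, given ordinary RL, in the sense of Corollary 4.4. The general converse concerns two markets with outside options, and we do not claim it for every single-market class. For $H>1$, our bounds differ by the entropy factor and in their dependence on $N^*$. Closing these gaps and obtaining computationally efficient mechanisms remain open.

# Appendix

## A Proof of Theorems 4.1 and 4.2

We use one elementary fact repeatedly. Let $g\in\mathcal R$ be fixed before a stretch of $k$ episodes, and put $Y=kV^*(g)-\sum_t g(\xi_t)$. The conditional mean of $g(\xi_t)$ given the earlier episodes is the value of some policy. Hence $Y$ is a nonnegative variable plus a martingale of variance at most $kH^2/4$. This gives
$$
\mathbb EY\ge0,\qquad \mathbb E|Y|\le\mathbb EY+H\sqrt k/2. \tag{1}
$$

### A.1 Preliminaries for Proofs

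**Lemma A.1.** For any strategies, with probability at least $1-\epsilon/H$, both of the following hold.

(a) All $r,r'\in\mathcal R$ with $\|r-r'\|_D\le8\rho$ satisfy $|V^*(r)-V^*(r')|\le3\epsilon$.

(b) Every truthful participant $i$ has $\|\hat r_i-r_i\|_D\le3\rho$.

*Proof.* Fix $f,f'\in\mathcal N$ whose optimal values differ by more than $\epsilon$. By Hoeffding's inequality, at least $m/8$ runs detect this pair, except with probability $e^{-m/32}$. In that case $\|f-f'\|_D\ge\sqrt{m/8}>10\rho$. Suppose this holds for all such pairs. If $\|r-r'\|_D\le8\rho$, the net points of $r$ and $r'$ are within $10\rho$ of each other. Hence $|V^*(r)-V^*(r')|\le\epsilon+2H\eta\le3\epsilon$, which is (a).

The actions in $D$ do not depend on rewards. Given $D$, the noise vector $\zeta$ of a truthful participant therefore has independent centered entries, each in an interval of length one. Let $f^\circ$ be the net point of $r_i$. By Hoeffding's inequality, except with probability $|\mathcal N|e^{-2\rho^2}$,
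$$
\langle\zeta,f-f^\circ\rangle_D\le\rho\|f-f^\circ\|_D\qquad\text{for all }f\in\mathcal N.
$$
Put $x=\|\hat r_i-r_i\|_D$. The least-squares property gives
$$
x^2\le\|f^\circ-r_i\|_D^2+2\langle\zeta,\hat r_i-f^\circ\rangle_D\le\rho^2+2\rho(x+\rho),
$$
so $x\le3\rho$. The total failure probability is at most $|\mathcal N|^2e^{-14\Lambda}+(n+1)|\mathcal N|e^{-\Lambda}\le\epsilon/H$. ∎

**Lemma A.2.** Condition on the exploration phase, and suppose that (a) holds. If $T\ge NH\Lambda/\epsilon$, then every $g\in\mathcal R$ with $\|g-\bar r\|_D\le3\rho$ satisfies
$$
\mathbb E\sum_{t\in I}\big(V^*(g)-g(\xi_t)\big)\le15\epsilon T.
$$

*Proof.* Let $b=\sup_{f\in\mathcal U}V^*(f)$, and for $f\in\mathcal V$ define
$$
\ell_j(f)=\frac1{NH}\sum_{t\text{ in block }j}\big(b-f(\xi_t)\big)\in[-1,1].
$$
Write $\mathbb E_j$ for expectation given the history before block $j$. Since $\mathcal U$ is convex, it contains $\bar f_j$, and (a) gives $V^*(\bar f_j)\ge b-3\epsilon$. The learner's guarantee then yields
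$$
\sum_f\lambda_j(f)\,\mathbb E_j\ell_j(f)\le4\epsilon/H.
$$
As in (1), $\ell_j(f)$ is a variable in $[0,1]$ plus a centered term of variance at most $1/(4N)$. Hence $\mathbb E_j\ell_j(f)^2\le2\mathbb E_j\ell_j(f)+1/(2N)$.

We have $\lambda_j(f)\propto\exp\sum_{k<j}\ell_k(f)$. Telescoping the normalizing constants and using $e^x\le1+x+x^2$ on $[-1,1]$, we obtain for every $f^\circ\in\mathcal V$
$$
\mathbb E\sum_j\ell_j(f^\circ)\le\log|\mathcal V|+\mathbb E\sum_j\sum_f\lambda_j(f)\big(\ell_j(f)+\ell_j(f)^2\big)\le\Lambda+M\Big(\frac{12\epsilon}H+\frac1{2N}\Big).
$$
After multiplication by $NH$, the right side is at most $14\epsilon T$, because $N\ge H/\epsilon$. Take $f^\circ$ to be the net point of $g$, which lies in $\mathcal V$. The claim follows from $V^*(g)\le b$ and $|g(\xi)-f^\circ(\xi)|\le\epsilon$. ∎

### A.2 Proof of Theorem 4.1

Write $n'=n+1$. The hypothesis on $T$ ensures that Lemma A.2 applies and that $T-|I|\le mK+n'N\le\epsilon T/H$.

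**Welfare Regret.** On the event of Lemma A.1, apply Lemma A.2 to $g=R/n'$. The planning episodes contribute at most $15n'\epsilon T$. The other episodes and the failure event each contribute at most $n'\epsilon T$.

**Truthfulness and Individual Rationality.** Fix the strategies of all agents other than $i$. Then
$$
U_{iT}=\sum_{t\notin I}r_i(\xi_t)+\sum_{t\in I}(r_i+\hat R^{-i})(\xi_t)-|I|F^{-i}. \tag{2}
$$
During exploration, the others observe nothing that depends on the reports of agent $i$. The law of $(\hat R^{-i},F^{-i})$ therefore does not depend on her strategy, and neither does
$$
\Phi=|I|\,\mathbb E\big[V^*(r_i+\hat R^{-i})-F^{-i}\big].
$$
By (1) and $r_i\ge0$, we have $\Phi\ge0$. By (1) and (2), every strategy gives $\mathbb EU_{iT}\le\Phi+\epsilon T$.

If agent $i$ is truthful, then on the event of Lemma A.1 the function $g=(r_i+\hat R^{-i})/n'$ satisfies $\|g-\bar r\|_D\le3\rho$. Lemma A.2 and the failure probability give $\mathbb EU_{iT}\ge\Phi-16n'\epsilon T$. Both properties follow.

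**Agent and Seller Regrets.** Let all agents be truthful. On the event of Lemma A.1,
$$
|V^*(r_i+\hat R^{-i})-V^*(R)|\le3n'\epsilon,\qquad |V^*(\hat R^{-i})-V^*(R^{-i})|\le3n'\epsilon.
$$
Since $T\ge N\ge H^2/\epsilon^2$, inequality (1) gives $\mathbb E|F^{-i}-V^*(\hat R^{-i})|\le2n'\epsilon$. Together with Lemma A.2, it also shows that the middle sum in (2) is within $16n'\epsilon T$ of $|I|V^*(r_i+\hat R^{-i})$ in conditional mean absolute value. The remaining episodes and the failure event contribute $O(n\epsilon T)$. Hence $\mathbb E|\mathrm{Reg}_{iT}|\le Cn\epsilon T$. By (1), the same bound holds for $\mathbb E|\mathrm{Reg}_T^W|$. Summing gives the seller's bound.

**Two Markets.** The two exploration phases end in the same episode. No report is used before then, and no later report is used at all. The argument above therefore applies to each market, and the bounds add. ∎

### A.3 Proof of Theorem 4.2

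Let $K=K^*(\epsilon)$, and let $\mu$ be the expected empirical distribution of the explorer's actions. Whenever $|V^*(r)-V^*(r')|>\epsilon$, we have $\|r-r'\|_\mu^2\ge1/(4K)$, where the norm is that of $L^2(\mu)$.

For each $a\in\mathcal A$ and each multiple $v\in[0,1]$ of $\epsilon$, the set
$$
\mathcal E_{a,v}=\{r-r':\ r,r'\in\mathcal R,\ r(a)\ge v+2\epsilon,\ V^*(r')\le v\}
$$
is convex. If it is nonempty, let $f$ minimize $\|\cdot\|_\mu$ over its closure. Then $|f|\le1$ and $\|f\|_\mu^2\ge1/(4K)$. First-order optimality gives $\langle f,e\rangle_\mu\ge\|f\|_\mu^2$ for all $e\in\mathcal E_{a,v}$.

Let $\mathcal F$ consist of these at most $2|\mathcal A|/\epsilon$ functions, and define the seminorm
$$
\|e\|_{\mathcal F}=\max_{f\in\mathcal F}|\langle f,e\rangle_\mu|\,/\,\|f\|_\mu^2.
$$
If $V^*(r)-V^*(r')\ge3\epsilon$, then $r-r'$ lies in some $\mathcal E_{a,v}$. Hence $\|r-r'\|_{\mathcal F}<1$ implies $|V^*(r)-V^*(r')|<3\epsilon$.

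The mechanism first samples $k=\lceil900K\log(4n'|\mathcal A|/\epsilon^2)\rceil$ independent actions $a_t$ from $\mu$. Given the reports $y_t$ of participant $i$, it selects $\hat r_i\in\mathcal R$ satisfying
$$
\Big|\frac1k\sum_tf(a_t)y_t-\langle f,\hat r_i\rangle_\mu\Big|\le\frac{\|f\|_\mu^2}{10}\qquad\text{for all }f\in\mathcal F.
$$
If no such function exists, it sets $\hat r_i=0$. Under truthful reports, the summands lie in $[-1,1]$ and have variance at most $\|f\|_\mu^2$. By Bernstein's inequality, $r_i$ violates a given constraint with probability at most $2e^{-k/(900K)}$. So with probability at least $1-\epsilon$, every truthful participant has $\|\hat r_i-r_i\|_{\mathcal F}\le1/5$. These facts replace Lemma A.1.

Let $\mathcal U=\{g\in\mathcal R:\|g-\bar r\|_{\mathcal F}\le1/5\}$. By the minimax theorem, some distribution $\pi$ over actions has $\inf_{\mathcal U}V^\pi=\inf_{\mathcal U}V^*$. It is thus $3\epsilon$-optimal for every $g\in\mathcal U$, which replaces Lemma A.2. The mechanism plays $\pi$ in all remaining episodes, which form $I$. It charges the same prices with $F^{-i}=V^*(\hat R^{-i})$. We have $k\le\epsilon T$ and $T\ge K\ge\epsilon^{-2}$, so Section A.2 applies. ∎

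## B Proof of Lower Bound

Call $\theta=(P,r^+,r^-,z)$ *$\Delta$-contested* if $P\in\mathcal P$, the functions $r^+,r^-,z,1-z$ belong to $\mathcal R$, and every policy $\pi$ satisfies
$$
V^*(r^+)-V^\pi(r^+)\ge\Delta\,\frac{V^\pi(z)}H,\qquad V^*(r^-)-V^\pi(r^-)\ge\Delta\Big(1-\frac{V^\pi(z)}H\Big). \tag{3}
$$
An optimal policy for $r^+$ then has $V^\pi(z)=0$, and an optimal policy for $r^-$ has $V^\pi(z)=H$. It follows that $\Delta\le H$ and $V^*(z)=V^*(1-z)=H$. Set
$$
J=\lceil\log_2(H/\epsilon)\rceil,\qquad \kappa=1440(J+1),\qquad \Delta=\kappa^2\epsilon,\qquad K=\lceil32W/H\rceil\le T.
$$
The next proposition needs neither finite spaces nor an outside option.

**Proposition B.1.** Suppose that a mechanism for $\mathcal C^2$ with $n\ge2$ agents is $\epsilon T$-truthful and $W$-efficient, where $0<W\le\epsilon T$ and $\epsilon\le H/64$. Let $\nu$ be a distribution over $\Delta$-contested tuples. Then some $K$-episode explorer, run under $P$, detects $(r^+,r^-)$ with probability at least $1/4$ on average over $\theta\sim\nu$.

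### B.1 The Transcript Does Not Reveal Rewards

Fix contested tuples $\theta_A$ and $\theta_B$, and give the two markets their kernels. Number all steps consecutively. In each market, keep the running sum of $(r^+-r^-)^2$ over the visited triples, including the current one. Let $\tau$ be the first step at which either sum reaches $1$. If this does not happen within $K$ episodes, let $\tau$ be the last step of episode $K$.

The *transcript* $X$ consists of the states and actions up to and including step $\tau$. It determines which of three disjoint events occurs. The event $E_A$ is that the sum for A reaches $1$, the event $E_B$ is that the sum for B does, and $E_0$ is that neither does.

For $u\in\mathcal R$, write $[u]=\frac14+\frac12u\in\mathcal R$. All rewards below are Bernoulli, and every reward that we do not specify is $[0]$. Let $\mu_u$ be the law of $X$ under truthful reports when agent 1 has reward $[u]$ in A and agent 2 has reward $[r_B^-]$ in B.

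**Lemma B.2.** For every $u\in\mathcal R$, we have $\mathrm{TV}(\mu_u,\mu_0)\le1/20$.

*Proof.* **Step 1: consequences of efficiency.** Let $\gamma=\Delta/4$. For $\alpha\in[0,1]$ and $s\in\{0,1\}$, the *type* $\omega=(\alpha,s)$ of agent 1 has reward $[\alpha u]$ in A and reward $[s\Delta z_B/(2H)]$ in B. For $\sigma\in\{+,-\}$, let $\mathbb P_\omega^\sigma$ be the law of truthful play when agent 1 has type $\omega$ and agent 2 has reward $[r_B^\sigma]$ in B. Define
$$
Z=\frac1H\sum_{t\le T}z_B(\xi_t^B)\in[0,T],\qquad \Gamma=\sum_{\text{steps in A}}\big(V_h^*(x;u)-Q_h^*(x,a;u)\big)\ge0,
$$
where $V_h^*$ and $Q_h^*$ are the optimal value functions in market A. Under any strategies, the Bellman equation gives
$$
\mathbb E\Gamma=TV^*(u)-\mathbb E\sum_tu(\xi_t^A)\le TH.
$$

The expected welfare regret of each market is nonnegative, so each is at most $W\le\epsilon T$. Up to constants, the total reward is $\alpha u/2$ in A and $r_B^\sigma/2+s\gamma z_B/H$ in B. In B, compare the mechanism with an optimal policy for $r_B^\sigma$ and apply (3). For $\sigma=+$, the regret is at least $(\Delta/2-s\gamma)\,\mathbb EZ$. For $\sigma=-$, it is at least $(\Delta/2+s\gamma)\,\mathbb E(T-Z)$. Therefore
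$$
\gamma\,\mathbb E_\omega^+Z\le\epsilon T,\qquad \gamma\,\mathbb E_\omega^-(T-Z)\le\epsilon T,\qquad \tfrac\alpha2\,\mathbb E_\omega^\pm\Gamma\le\epsilon T. \tag{4}
$$

**Step 2: an opponent who switches once.** Let $L$ be the likelihood ratio of $[r_B^-]$ to $[r_B^+]$ for the reports of agent 2 in B strictly before step $\tau$. Consider one such step, and let $e$ be the value of $r_B^+-r_B^-$ there. The two Bernoulli means $p^\pm$ lie in $[1/4,3/4]$ and differ by $e/2$. Under $\mathbb P_\omega^-$, the corresponding factor of $L$ has conditional mean
$$
1+\frac{(p^+-p^-)^2}{p^+(1-p^+)}\le\exp(4e^2/3).
$$
Whether a step precedes $\tau$ is known before its report is sent, and $\sum e^2<1$ over these steps. The supermartingale property gives $\mathbb E_\omega^-L\le\exp(4/3)\le4$. Hence $\mathbb P_\omega^-(L>\kappa)\le4/\kappa$.

Fix any event $E$ determined by $X$, and put $S=E\cap\{L\le\kappa\}$. Let agent 2 play as follows. She reports truthfully in A. In B, she draws her reports from $[r_B^-]$ before step $\tau$. From step $\tau$ on, she draws them from $[r_B^+]$ if $S$ has occurred, and from $[r_B^-]$ otherwise. This strategy uses only public information and her own reports, and it does not depend on $\omega$.

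Let $\mathbb Q_\omega$ be the law of play when everyone else is truthful. Comparing the probabilities of report sequences gives
$$
d\mathbb Q_\omega=\mathbf 1_{S^c}\,d\mathbb P_\omega^-+\mathbf 1_SL\,d\mathbb P_\omega^+,\qquad \mathbb Q_\omega(S)=\mathbb P_\omega^-(S).
$$
The variables $Z$, $T-Z$ and $\Gamma$ are nonnegative, and $L\le\kappa$ on $S$. Thus (4) implies
$$
\gamma\,\big|\mathbb E_{\mathbb Q_\omega}Z-T\,\mathbb P_\omega^-(S^c)\big|\le(\kappa+1)\epsilon T,\qquad \tfrac\alpha2\,\mathbb E_{\mathbb Q_\omega}\Gamma\le(\kappa+1)\epsilon T. \tag{5}
$$

**Step 3: cancelling the payments.** Let $\alpha$ and $\alpha'$ be equal or adjacent in the list $1,\frac12,\dots,2^{-J},0$. Put $\omega=(\alpha,1)$ and $\omega'=(\alpha',0)$. Each type can imitate the other by drawing Bernoulli reports with the other's means. Add the two truthfulness inequalities against the opponent of Step 2. The payments cancel, and we obtain
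$$
\gamma\big(\mathbb E_{\mathbb Q_{\omega'}}Z-\mathbb E_{\mathbb Q_\omega}Z\big)\le2\epsilon T+\frac{\alpha-\alpha'}2\big(\mathbb E_{\mathbb Q_{\omega'}}\Gamma-\mathbb E_{\mathbb Q_\omega}\Gamma\big). \tag{6}
$$
Since $\Gamma\ge0$, the last term is at most $|\alpha-\alpha'|/2$ times the expectation of $\Gamma$ under the type with the smaller scale. If that scale is positive, it is at least $|\alpha-\alpha'|$, and (5) bounds the term by $(\kappa+1)\epsilon T$. If it is zero, the term is at most $2^{-J}TH\le\epsilon T$.

Combining (5) and (6) now gives
$$
\mathbb P_\omega^-(S)-\mathbb P_{\omega'}^-(S)\le\frac{(3\kappa+5)\epsilon}{\gamma}\le\frac{32}\kappa.
$$
Adding the probability that $L>\kappa$, we get $\mathbb P_\omega^-(E)-\mathbb P_{\omega'}^-(E)\le36/\kappa$. Since $E$ was arbitrary, the laws of $X$ under these two types are within $36/\kappa$ in total variation.

**Step 4: chaining.** Apply Step 3 along the sequence
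$$
(1,0),\ (1,1),\ (\tfrac12,0),\ (\tfrac12,1),\ \dots,\ (2^{-J},0),\ (2^{-J},1),\ (0,0).
$$
It has $2(J+1)$ links, and its endpoints give the laws $\mu_u$ and $\mu_0$. The total distance is at most $72(J+1)/\kappa=1/20$. ∎

### B.2 Proof of Proposition B.1

We first show that one of the markets is likely to be resolved within $K$ episodes. On $E_0$, the transcript contains all of the first $K$ episodes. Split $E_0$ into $E_0'$, where $\sum_{t\le K}z_A(\xi_t^A)\le KH/2$, and the remainder $E_0''$.

Take $u=z_A$. Since $V^*(z_A)=H$, the welfare regret in A is nonnegative on every path, and it is at least $KH/4$ on $E_0'$. Hence $\mu_{z_A}(E_0')\le4W/(KH)\le1/8$. Likewise, $\mu_{1-z_A}(E_0'')\le1/8$. Lemma B.2 gives $\mu_0(E_0)\le1/4+2/20$.

Let $\mu_*=\mu_{r_A^-}$. One more use of Lemma B.2 gives $\mu_*(E_0)\le2/5$, and so
$$
\mu_*(E_A)+\mu_*(E_B)\ge3/5. \tag{7}
$$

Define an explorer $\mathsf E_A(\theta_B)$ that runs the mechanism for $K$ episodes, using the real environment as market A. It simulates market B with the kernel $P_B$. It draws the reports of agent 2 in B from $[r_B^-]$, and all other reports from $[0]$. This explorer reads no rewards and does not depend on $\theta_A$. Under $P_A$, it detects $(r_A^+,r_A^-)$ with probability at least $\mu_0(E_A)\ge\mu_*(E_A)-1/20$.

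The instance defining $\mu_*$ gives agent 1 the reward $[r_A^-]$ in A and agent 2 the reward $[r_B^-]$ in B. This instance and the time $\tau$ are symmetric in the two markets, and the proof of Lemma B.2 does not use their order. Exchanging the roles therefore gives an explorer $\mathsf E_B(\theta_A)$ that does not depend on $\theta_B$. Under $P_B$, it detects $(r_B^+,r_B^-)$ with probability at least $\mu_*(E_B)-1/20$.

By (7), the two detection probabilities sum to at least $1/2$ for all $\theta_A,\theta_B$. Average over independent $\theta_A,\theta_B\sim\nu$. The required explorer draws $\theta'\sim\nu$ and runs $\mathsf E_A(\theta')$ or $\mathsf E_B(\theta')$ with equal probability. ∎

### B.3 Proof of Theorem 4.3

Let $z$ be the indicator of the outside path, so that $z,1-z\in\mathcal R$. Write $c(r)$ for the value of $r$ on this path, and $V^{\rm in}(r)$ for the best value among policies that avoid $\bot$. Then $V^*(r)=\max\{V^{\rm in}(r),Hc(r)\}$. Suppose that $|V^*(r)-V^*(r')|>2\Delta$ under $P$. After exchanging $r$ and $r'$ if necessary, one of two cases holds.

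- If $V^{\rm in}(r)-V^{\rm in}(r')>2\Delta$, obtain $r^+$ from $r$ and $r^-$ from $r'$ by resetting both outside values to $(V^{\rm in}(r)+V^{\rm in}(r'))/(2H)$.
- If $H(c(r')-c(r))>2\Delta$, let both $r^\pm$ equal $(c(r)+c(r'))/2$ off the path, and put $c(r^+)=c(r)$ and $c(r^-)=c(r')$.

In both cases $(P,r^+,r^-,z)$ is $\Delta$-contested, and $|r^+-r^-|\le|r-r'|$ pointwise. Detecting $(r^+,r^-)$ therefore detects $(r,r')$.

There are finitely many deterministic $K$-episode explorers, and every explorer is a mixture of them. Take any finite set of triples $(P,r,r')$ as above. By Proposition B.1 and the minimax theorem, one mixture detects each of them with probability at least $1/4$. By compactness of the simplex, one mixture does so for all such triples. Hence $K^*(2\Delta)\le K$, where $2\Delta\le C\epsilon\log^2(H/\epsilon)$.

For the second claim, suppose we are told $r\in\mathcal R$. Run the mechanism with the real environment as market A, and simulate market B with any kernel in $\mathcal P$. Generate Bernoulli reports with mean $r$ for agent 1 in A, and set all other reports to zero. The expected regret for $r$ is at most $W\le\epsilon T$, so $N^*(\epsilon)\le T$. ∎

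## C Proofs of the Remaining Results

### C.1 Proof of Proposition 4.5

A known reward can be simulated, so $N^*(\epsilon)\le N$. For the explorer, run the RL algorithm on fair coin flips in place of rewards.

Suppose that $V^*(r)-V^*(r')>32\epsilon$. Put $e=r-r'$, so that $V^*(e)>32\epsilon$. First consider the algorithm run on Bernoulli rewards with mean $\frac12+\frac e4$. By (1),
$$
\mathbb E\Big|NV^*(e)-\sum_te(\xi_t)\Big|\le4\big(\epsilon N+H\sqrt N/2\big)\le6\epsilon N.
$$
So $\sum_te(\xi_t)\ge8\epsilon N$ with probability at least $3/4$. On this event, the Cauchy–Schwarz inequality gives $\|e\|_D^2\ge64\epsilon^2N/H\ge1$.

Now stop the process when $\sum e^2$ first reaches $1$, before that step's reward is drawn. Each earlier reward contributes at most $e^2/4$ to the relative entropy between this run and the run on fair coins. The total is at most $1/4$. By Pinsker's inequality, the explorer detects the pair with probability at least $3/4-\sqrt{1/8}>1/4$. ∎

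### C.2 Proof of Theorem 4.6

For a point $w$ in the unit cube, let $f_w(a)=1-\|a-w\|_\infty$.

**Part 1.** Write $d=2k+2$. A mechanism for $\mathcal R_d$ yields a two-market mechanism for $\mathcal R_{k+1}$ as follows. Split each action into two halves, and play one half in each market. For each participant, forward one of her two reports, chosen by a private fair coin. Double the payments.

The forwarded truthful reports have mean $(r^A+r^B)/2\in\mathcal R_d$. Any two-market strategy can be reproduced in the original game, since the agent can simulate the two rewards and the coin herself. Thus a $cT$-truthful and $cT$-efficient mechanism yields one satisfying Proposition B.1 with $\epsilon=2c$ and $W=\epsilon T$. Choose $c$ so small that $\Delta\le1/16$.

For $(a,q)\in[0,1]^k\times[0,1]$, define
$$
r^+=\tfrac12\min\{f_w(a),\,1-q/4\}+q/16,\qquad r^-=\tfrac12\min\{f_w(a),\,3/4\}+q/16,\qquad z=q.
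$$
These functions and $1-z$ lie in $\mathcal R_{k+1}$. We have $r^+\le1/2-q/16$ with maximum $1/2$, and $r^-\le3/8+q/16$ with maximum $7/16$. The tuple is therefore $1/16$-contested, and hence $\Delta$-contested.

The two rewards differ by at most $1/8$, and only where $\|a-w\|_\infty<1/4$. Let $w$ be uniform. An explorer's actions are independent of $w$, so $\mathbb E\|r^+-r^-\|_D^2\le K2^{-k}/64$. Proposition B.1 and Markov's inequality give $T\ge K\ge16\cdot2^k>2^{d/2}$.

**Part 2.** For the lower bound, suppose a mechanism is $\epsilon T$-truthful and $\epsilon T$-efficient. We may assume that $\epsilon\ge1/T$ and that $\epsilon$ is small enough that $\Delta\le1/2$. Let $r^+=f_w$ and $r^-=\min\{f_w,1-2\Delta\}$ on $[0,1]^d$, and give both the value $1-\Delta$ at $\bot$. With $z$ the indicator of $\bot$, this tuple is $\Delta$-contested.

For uniform $w$, every explorer has $\mathbb E\|r^+-r^-\|_D^2\le K(4\Delta)^d(2\Delta)^2$. Proposition B.1 then gives $\lceil32\epsilon T\rceil\ge4^{-d-2}\Delta^{-d-2}$. Since $\Delta=O(\epsilon\log^2T)$, we obtain $\epsilon T=\tilde\Omega(T^{(d+2)/(d+3)})$.

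For the upper bound, restrict the actions to $\bot$ and a grid of mesh $\epsilon$. This costs $O(\epsilon T)$ in welfare and does not affect truthfulness. Playing each of these $O(\epsilon^{-d})$ actions $\lceil\epsilon^{-2}\rceil$ times detects every pair whose restricted optimal values differ by more than $\epsilon$. Hence $K^*(\epsilon)=O(\epsilon^{-d-2})$ for the restricted class. Theorem 4.2 applies with $\epsilon=\tilde O(T^{-1/(d+3)})$, which gives the matching bound. ∎
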